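# Agnostic proper learning of monotone functions: from the uniform cube to every product distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that monotone Boolean functions can be learned properly and agnostically in time $2^{\tilde O(\sqrt n/\varepsilon)}$ under every product distribution on $\mathbb R^n$. The distribution is unknown and the learner sees only random examples. Its hypothesis is monotone on all of $\mathbb R^n$, has error at most $\mathrm{opt}+\varepsilon$, and can be evaluated within the same time bound. Lange and Vasilyan [LV23] proved this for the uniform distribution on $\{\pm1\}^n$, where the exponent is already optimal up to logarithmic factors. For Gaussian space, the solid cube and large hypergrids, we know of no earlier proper learner with run-time $2^{o(n)}$, even for noiseless labels.

The learner of [LV23] repairs monotonicity by local algorithms on the graph of comparable pairs. On large hypergrids this graph has degree $2^{\Omega(n)}$. We avoid it by

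a) sorting the function softly along each axis, and computing single values of the result by nested random walks, and

b) using this corrector in place of the projection in a gradient method.

The same method gives a monotone hypothesis competing with all monotone functions of total influence $K$ in time $2^{O(K\varepsilon^{-2}\log^2(n/\varepsilon))}$.

## 1 Introduction

A function on $\mathbb R^n$ is *monotone* if it is nondecreasing in each coordinate. Such functions cannot be learned in subexponential time under arbitrary distributions, and the usual assumption since Bshouty and Tamon [BT96] is that the coordinates are independent. This is our only assumption.

We receive independent examples $(X,Y)$ from a distribution $\mathcal D$ on $\mathbb R^n\times\{\pm1\}$. The marginal of $X$ is an unknown product measure $\mu=\mu_1\times\dots\times\mu_n$, and the labels are arbitrary. Write $\mathrm{err}(F)=\Pr[F(X)\ne Y]$, and let $\mathrm{opt}$ be the infimum of $\mathrm{err}(F)$ over monotone Borel functions $F:\mathbb R^n\to\{\pm1\}$. We study two tasks.

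1. **Agnostic proper learning:** output an efficiently evaluable monotone function with error at most $\mathrm{opt}+\varepsilon$.
2. **Estimating distance to monotonicity:** output a number within $\varepsilon$ of $\mathrm{opt}$.

We solve both in time $2^{\tilde O(\sqrt n/\varepsilon)}$. Learning requires $2^{\Omega(\min\{\sqrt n/\varepsilon,\,n\})}$ examples for $\varepsilon$ below a small constant, even on the uniform cube, without noise and with arbitrary hypotheses [BCO+15].

### 1.1 Previous work

On the uniform cube, Lange, Rubinfeld and Vasilyan [LRV22] gave the first subexponential-time proper learner, with error $3\,\mathrm{opt}+\varepsilon$. The main theorem of [LV23] brought the error down to $\mathrm{opt}+\varepsilon$.

For product distributions on $\mathbb R^n$, the known fast algorithms are improper. Harms and Yoshida [HY22] gave an agnostic learner, and Black [Bla24] improved the dependence on $\varepsilon$ for noiseless labels. Chen, Ferreira Pinto, Harms and Servedio [CFHS26, Theorem 3.11] derive a proper learner from these works and bound its sample cost. The direct way to make such a learner proper is to fit a monotone function on an entire $n$-dimensional grid, which takes time $2^{\Omega(n)}$.

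| Work | Marginal | Error | Proper | Run-time |
|---|---|---|---|---|
| [BT96, KKMS08, FKV20] | uniform cube | $\mathrm{opt}+\varepsilon$ | no | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| [LRV22] | uniform cube | $3\,\mathrm{opt}+\varepsilon$ | yes | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| [LV23] | uniform cube | $\mathrm{opt}+\varepsilon$ | yes | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| [HY22] | product | $\mathrm{opt}+\varepsilon$ | no | $2^{\tilde O(\sqrt n/\varepsilon^2)}$ |
| [Bla24] | product | $\varepsilon$, noiseless | no | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| [CFHS26] | product | $\varepsilon$, noiseless | yes | sample bound $2^{\tilde O(\sqrt n/\varepsilon)}$ only |
| **This paper** | product | $\mathrm{opt}+\varepsilon$ | yes | $2^{\tilde O(\sqrt n/\varepsilon)}$ |

*Table 1: Algorithms for learning monotone functions.*

### 1.2 Main results

Throughout, $\varepsilon,\delta\in(0,1/2]$ are rational. The algorithms access real coordinates only by comparing them.

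**Theorem 1.1 (Agnostic proper learning under product distributions).** *There is an algorithm with the following guarantee for every $\mathcal D$ whose marginal is a product measure on $\mathbb R^n$. Given random examples from $\mathcal D$, it runs in time*
$$(n/\varepsilon)^{O\left(\frac{\sqrt n}{\varepsilon}\log\frac1\varepsilon\right)}\cdot\mathrm{polylog}(1/\delta)$$
*and outputs a deterministic program for a function $H:\mathbb R^n\to\{\pm1\}$. The size and evaluation time of the program obey the same bound. With probability at least $1-\delta$, $H$ is monotone on $\mathbb R^n$ and $\mathrm{err}(H)\le\mathrm{opt}+\varepsilon$.*

The main theorem of [LV23] is the case where $\mu$ is uniform on $\{\pm1\}^n$ and $\delta=2^{-n}$. A monotone $H$ has $\mathrm{err}(H)\ge\mathrm{opt}$, so measuring its error on fresh examples gives the following.

**Corollary 1.2 (Distance approximation).** *In the same setting and time bound, one can estimate $\mathrm{opt}$ to additive error $\varepsilon$ with probability at least $1-\delta$.*

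The total influence $\mathrm{Inf}_\mu(F)$, defined in Section 2.2, is at most $2\sqrt n$ for monotone $F$. Against functions of much smaller influence, the learner is much faster.

**Theorem 1.3 (Low influence).** *Let $1\le K\le2\sqrt n$, and let $\mathrm{opt}_K$ be the infimum of $\mathrm{err}(F)$ over monotone Boolean $F$ with $\mathrm{Inf}_\mu(F)\le K$. Theorem 1.1 holds with $\mathrm{opt}_K$ in place of $\mathrm{opt}$ and with time bound $2^{O(K\varepsilon^{-2}\log^2(n/\varepsilon))}\,\mathrm{polylog}(1/\delta)$.*

Here the hypothesis is monotone, but we do not bound its influence. Both theorems rest on a local computation algorithm (LCA) for correcting monotonicity on hypergrids.

**Theorem 1.4 (Local monotonicity correction on hypergrids).** *There is an LCA that queries an arbitrary $f:[m]^n\to[-1,1]$ and gives query access to a function $g:[m]^n\to[-1,1]$. With probability at least $1-\delta$ over its seed, $g$ is monotone and*
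$$\|g-F\|_2^2\le\|f-F\|_2^2+\varepsilon^2 \tag{1}$$
*for every monotone $F:[m]^n\to[-1,1]$. The time per query and the seed length are $(nm/\varepsilon)^{O(\sqrt n/\varepsilon+\log\log(4m))}\log(2/\delta)$.*

### 1.3 Our techniques: beyond the bounded-degree barrier

The correctors of [LRV22, LV23] take time at least linear in the number of points comparable to a given point. In the middle layers of the cube this number is $2^{\tilde O(\sqrt n)}$. A general product measure is discretized to a grid $[m]^n$ with $m=\mathrm{poly}(n/\varepsilon)$. There the coordinate sum fluctuates by about $m\sqrt n$, so a typical point stays typical when any subset of its coordinates is raised by one. Restricting to the middle layers therefore leaves degree $2^{\Omega(n)}$.

Writing coordinates in binary, as in [Bla24], suffices for improper learning. It does not give a proper learner, because a function that is monotone in the bits need not be monotone on the grid.

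#### 1.3.1 Description of our approach

**Sort softly.** Sorting a function along each axis in turn makes it monotone [GGL+00, DGL+99] and does not move it away from any monotone function. However, one value of the sorted function is the value of a game tree of depth $n$. We replace sorting by a smooth version at temperature $c$. On a two-point line with values $q_1,q_2$, it returns
$$-c\ln\frac{e^{-q_1/c}+e^{-q_2/c}}2\qquad\text{and}\qquad c\ln\frac{e^{q_1/c}+e^{q_2/c}}2 .$$
On longer lines it uses ratios of elementary symmetric means. The output is still exactly sorted. After a fixed increasing offset is added, each axis raises the squared distance to any monotone function by at most $4c^2$. We can therefore take $c\approx\varepsilon/\sqrt n$, whatever $m$ is.

**Correct inside a gradient method.** As [LV23] explain, applying a black-box corrector to an improper hypothesis loses a constant factor on $\mathrm{opt}$. They get around this with the ellipsoid method and a matching-based separation oracle. We instead use that (1) is the only property of a projection needed in the analysis of projected gradient ascent. After each step we replace the iterate by a low-degree approximation, so calls to the corrector are never nested.

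#### 1.3.2 Evaluating the sorted function locally

After exponentiation, a value of the softly sorted function is computed by a tree of means. Each mean is concave, and it stays concave when its inputs and output are inverted. These two facts show that a Newton step roughly squares the relative error of an upper bound on the tree values, with no dependence on the depth.

A Newton step is an expectation over a random path, so it can be estimated from polynomially many values of the previous iterate. We start from constant leaves and move to the true leaves in $O(1/c)$ stages, with one Newton step per stage.

### 1.4 Other related work

Saks and Seshadhri [SS10] gave a local monotonicity corrector on hypergrids whose cost is exponential in the dimension. The correctors of [LRV22, LV23] also have the property that they do not increase the distance to any monotone function.

Several of our ingredients are borrowed.

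- The logarithm of an elementary symmetric polynomial is used as a smooth top-$k$ sum in [BZK18].
- Our Newton step is a form of policy iteration [PB79]. Introducing the boundary data in small pieces follows Tevzadze's treatment of quadratic backward stochastic equations [Tev08]. Smoothness is used to speed up sampling-based evaluation of regularized games in [GDM+19].
- The gradient analysis is the standard one [Zin03], applied to agnostic learning in [GKK08].
- Smoothing before truncating the degree is from [FKV20], and rounding at a random threshold is from [KKMS08].
- Our reduction to a grid is a variant of downsampling [BCS20, HY22].

## 2 Preliminaries

### 2.1 Fourier analysis over $[m]^n$

We assume $m\ge2$. Norms and inner products on $[m]^n$ refer to the uniform probability measure. We write $\mathrm{clip}(t)$ for the point of $[-1,1]$ nearest to $t$, and set $\mathrm{sign}(0)=1$.

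Let $f=\sum_{S\subseteq[n]}f^{=S}$ be the orthogonal (Efron–Stein) decomposition [O'D14, Chapter 8]. The orthogonal projection $\Pi_df=\sum_{|S|\le d}f^{=S}$ is given by
$$\Pi_df(x)=\mathbb E_{z}[\kappa_d(x,z)f(z)],\qquad \kappa_d(x,z)=\sum_{|S|\le d}\ \prod_{i\in S}\big(m\mathbf 1[x_i=z_i]-1\big).$$
Dynamic programming computes $\kappa_d$ in polynomial time. For every $z$,
$$\|\kappa_d(\cdot,z)\|_2^2=\kappa_d(z,z)=\sum_{j\le d}\binom nj(m-1)^j\le(nm)^d. \tag{2}$$

The noise operator $T_\rho$ averages a function over resampling each coordinate independently with probability $1-\rho$. It satisfies $T_\rho f=\sum_S\rho^{|S|}f^{=S}$.

### 2.2 Monotone functions

For $X\sim\mu$, let $X^{(i)}$ be $X$ with its $i$th coordinate resampled. Define
$$\mathrm{Inf}_\mu(F)=\sum_{i=1}^n\mathbb E\,|F(X)-F(X^{(i)})|.$$
We drop the subscript for the uniform measure on $[m]^n$. The next lemma is standard and is proved in Appendix A.

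**Lemma 2.1.** *Let $F$ be monotone with values in $[-1,1]$.*

*(a) $\mathrm{Inf}_\mu(F)\le2\sqrt n$ for every product measure $\mu$.*

*(b) On $[m]^n$, the function $F^*=T_\rho F$ is monotone with values in $[-1,1]$, and*
$$\mathrm{Inf}(F^*)\le\mathrm{Inf}(F),\qquad\|F^*-F\|_1\le(1-\rho)\,\mathrm{Inf}(F),\qquad\|F^*-\Pi_dF^*\|_2\le\rho^d.$$

### 2.3 Symmetric means

For $w\in\mathbb R_{>0}^m$, let $e_k(w)=\sum_{|S|=k}\prod_{b\in S}w_b$ and $E_k=e_k/\binom mk$, with $e_0=1$.

**Fact 2.2.** *For positive vectors $w,w'$:*

*(a) (Newton's inequalities [HLP52].) $E_k(w)^2\ge E_{k-1}(w)E_{k+1}(w)$ for $1\le k<m$.*

*(b) (Marcus–Lopes [ML57].) $\dfrac{e_k(w+w')}{e_{k-1}(w+w')}\ge\dfrac{e_k(w)}{e_{k-1}(w)}+\dfrac{e_k(w')}{e_{k-1}(w')}$ for $1\le k\le m$.*

For $a,b\in[m]$, define
$$\phi_a(w)=\frac{E_{m+1-a}(w)}{E_{m-a}(w)},\qquad \pi_{a,w}(b)=\frac{w_b\,\partial_b\phi_a(w)}{\phi_a(w)}.$$
Thus $\phi_1$ is the harmonic mean and $\phi_m$ is the arithmetic mean. Both $\phi_a(w)$ and $\pi_{a,w}$ can be computed in polynomial time for rational $w$. Products, inverses and exponentials of vectors are taken entrywise.

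**Lemma 2.3.** *We have $\phi_1\le\dots\le\phi_m$. Each $\phi_a$ is homogeneous of degree one, is nondecreasing in every entry, and satisfies $\phi_a(1,\dots,1)=1$. The vector $\pi=\pi_{a,w}$ is a probability distribution, and for every $z\in\mathbb R_{>0}^m$,*
$$\frac1{\mathbb E_{b\sim\pi}[1/z_b]}\ \le\ \frac{\phi_a(wz)}{\phi_a(w)}\ \le\ \mathbb E_{b\sim\pi}[z_b]. \tag{3}$$

*Proof.* The ordering is Fact 2.2(a). Homogeneity and normalization are immediate. By Fact 2.2(b), $\phi_a$ is superadditive. Since it is also positive, continuous and homogeneous, it is nondecreasing and concave. Euler's identity $\nabla\phi_a(w)\cdot w=\phi_a(w)$ now shows that $\pi$ is a probability distribution.

By concavity,
$$\phi_a(wz)\le\phi_a(w)+\nabla\phi_a(w)\cdot(wz-w)=\phi_a(w)\,\mathbb E_\pi[z_b].$$
For the other bound, $E_k(1/w)=E_{m-k}(w)/E_m(w)$ gives $\phi_{m+1-a}(1/w)=1/\phi_a(w)$. Logarithmic differentiation gives $\pi_{m+1-a,\,1/w}=\pi$. Apply the upper bound to $\phi_{m+1-a}$, $1/w$ and $1/z$, and take reciprocals. ∎

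### 2.4 LCAs and succinct representations

An LCA takes a point $x$, a seed, and query access to $f$, and deterministically returns a value $g(x)$. It keeps no state between calls. A program for $f$ together with a seed is therefore a program for $g$. Hypotheses are stored in this form.

## 3 Our algorithms

**Passing to a grid.** A *frame* $\omega$ consists of $m-1$ independent points $p^1,\dots,p^{m-1}\sim\mu$ and independent uniform permutations $\sigma_1,\dots,\sigma_n$ of $\{0,\dots,m-1\}$. The permutations break ties. Define $R_\omega:\mathbb R^n\to[m]^n$ by
$$R_\omega(x)_i=1+\#\{j\in[m-1]:(p^j_i,\sigma_i(j))<(x_i,\sigma_i(0))\text{ lexicographically}\}.$$
For every $\omega$, this map is order preserving. A *grid example* is a pair $(Z,Y)=(R_\omega(X),Y)$, where $(X,Y)\sim\mathcal D$ and $\omega$ is a fresh frame. It costs $m$ examples from $\mathcal D$.

**The learner.** It takes an influence bound $K$, a temperature $c$, and a bit $\lambda$ that switches the offset on or off. We use two settings.

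- **General setting** (Theorems 1.1 and 1.4): $K=2\sqrt n$, $c=\varepsilon/(3\sqrt n)$, $\lambda=1$.
- **Low-influence setting** (Theorem 1.3): $K$ as given, $c=\varepsilon^2/(4K\ln m)$, $\lambda=0$.

> **Algorithm 1: Learner**
>
> Set $m=\lceil2n^2/\varepsilon^2\rceil$, $\xi=\varepsilon^2/16$, $d=\lceil(K/\varepsilon)\ln(1/\xi)\rceil$, $T=\lceil\varepsilon^{-2}\rceil$, $N=\lceil16T(nm)^d/\xi^2\rceil$ and $L=\lceil(2/\varepsilon)\ln(4/\delta)\rceil$.
>
> 1. Run $L$ independent trials. Each starts from $q_1=0$ and does the following.
>    - For $t=1,\dots,T$, let $g_t$ be the function given by Corrector on $\mathrm{clip}(q_t)$, with a fresh seed and failure probability $\delta/(4LT)$. Draw $N$ fresh grid examples $(Z_j,Y_j)$ and set
>    $$q_{t+1}(x)=\frac1N\sum_{j=1}^N\big(g_t(Z_j)+\varepsilon Y_j\big)\,\kappa_d(x,Z_j).$$
>    Store $q_{t+1}$ as a list of $N$ points and $N$ numerical coefficients.
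>    - Draw a uniform $t\in[T]$, a uniform $\theta\in\{-1+(2j-1)/T:j\in[T]\}$ and a fresh frame $\omega$. The trial's candidate is $x\mapsto\mathrm{sign}(g_t(R_\omega(x))-\theta)$.
> 2. Return the candidate with least error on $\lceil2\varepsilon^{-2}\ln(8L/\delta)\rceil$ fresh examples.

**The corrector.** The *soft sort* of $q\in\mathbb R^m$ is the vector with entries
$$s_a(q)=c\ln\phi_a(e^{q/c}),\qquad a\in[m].$$
Let $\mathcal S_i$ apply it to every line of $[m]^n$ in direction $i$, and put $\mathcal S=\mathcal S_1\mathcal S_2\cdots\mathcal S_n$. The *offset* is the increasing function $\ell(a)=\ln\frac a{m+1-a}$. The corrector approximates
$$G(x)=\mathcal Sf(x)+\lambda c\sum_{i=1}^n\ell(x_i). \tag{4}$$

> **Algorithm 2: Corrector**$(f,x)$
>
> Set $\tau=\varepsilon^2/(40nm)$. The seed consists of $O(n\log m+\log(1/\delta))$ independent random tapes for Evaluate. The same tapes are used for all $x$.
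>
> 1. Run Evaluate$(f,x,c,\tau)$ on each tape and take the median.
> 2. Add $\lambda c\sum_i\ell(x_i)$, computed to within $\tau$. Call the result $\hat G(x)$.
> 3. Return $g(x)=\mathrm{clip}\big(\hat G(x)+4\tau\sum_ix_i\big)$.

**The evaluation algorithm.** Fix $x\in[m]^n$. Consider the tree whose nodes are the strings over $[m]$ of length at most $n$, with root $\varnothing$. For an internal node $v$ and a positive function $W$ on nodes, write
$$\phi_v=\phi_{x_{|v|+1}},\qquad W(v*)=(W(v1),\dots,W(vm)).$$
Positive leaf weights $w$ determine *values* $V_w$. These equal $w$ at the leaves and satisfy $V_w(v)=\phi_v(V_w(v*))$ elsewhere. Unwinding the definition of $\mathcal S$ gives
$$\mathcal Sf(x)=c\ln V_{e^{f/c}}(\varnothing). \tag{5}$$

The *residuals* of $W$ with respect to $w$ are
$$r(v)=\frac{\phi_v(W(v*))}{W(v)}\ \text{ at internal nodes},\qquad r(u)=\frac{w(u)}{W(u)}\ \text{ at leaves}.$$
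The *$W$-walk* moves from an internal node $v$ to $vb$ with probability $\pi_v(b)=\pi_{x_{|v|+1},\,W(v*)}(b)$, and stops at a leaf. Its *score* is the product of the residuals at all visited nodes, including the first and the last.

We state the algorithm globally. Section 5.2 explains how to compute only the entries that are needed.

> **Algorithm 3: Evaluate**$(f,x,c,\tau)$, global view
>
> Set $B=2^{\lceil2/c\rceil}$, $J_0=22\lceil2/c\rceil$, $J=J_0+\lceil\log_2\log_2(1/\tau)\rceil$, $\zeta=\tau/(8n+12)$ and $M=\lceil8\zeta^{-2}\ln(40Jm^n)\rceil$.
>
> 1. Round $e^{f(u)/c}$ deterministically to a rational $w(u)$ with $|\ln w(u)-f(u)/c|\le\tau/4$. Put $w_j(u)=\max\{w(u),B(15/16)^j\}$ and $W_0\equiv B$.
> 2. For $j=1,\dots,J$ and every node $v$:
>    - Let $\hat h(v)$ be the average score, with respect to $w_j$, of $M$ independent $W_{j-1}$-walks from $v$.
>    - Set $W_j(v)=(1+\zeta)^{2(n+1-|v|)}\,W_{j-1}(v)\,\hat h(v)$, rounded with relative error at most $\zeta/7$.
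> 3. Return $c\ln W_J(\varnothing)$, computed to within $\tau/5$.

## 4 Analysis of the local corrector

This section proves Theorem 1.4 from the following lemma, which is proved in Section 5.

**Lemma 4.1 (Local evaluation).** *Let $f:[m]^n\to[-1,1]$, $0<c\le1$ and $0<\tau\le1/8$. For every $x$, Evaluate returns a number within $\tau$ of $\mathcal Sf(x)$ with probability at least $3/4$. It can be implemented in time $(nm/(c\tau))^{O(1/c+\log\log(1/\tau))}$.*

We first consider a single line.

**Lemma 4.2 (Soft sorting preserves closeness to monotone functions).** *Let $q,F\in\mathbb R^m$ with $F_1\le\dots\le F_m$, and let $p_a=s_a(q)+\lambda c\,\ell(a)$. For independent uniform $a,b\in[m]$,*
$$\mathbb E(p_a-F_a)^2-\mathbb E(q_a-F_a)^2\le\begin{cases}4c^2&\text{if }\lambda=1,\\ 2c\ln m\cdot\mathbb E|F_a-F_b|&\text{if }\lambda=0.\end{cases}$$

*Proof.* Write $e_k=e_k(e^{q/c})$. By Lemma 2.3, $p$ is nondecreasing. The sum of its $k$ largest entries telescopes to
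$$P_k:=\sum_{a>m-k}p_a=c\ln e_k-(1-\lambda)\,c\ln\binom mk. \tag{6}$$
In particular $\sum_ap_a=\sum_aq_a$.

*Second moments.* Put $D(t)=\sum_a(p_a-t)_+-\sum_a(q_a-t)_+$. Since $p$ and $q$ have equal sums, $D$ has compact support and
$$\sum_ap_a^2-\sum_aq_a^2=2\int_{\mathbb R}D(t)\,dt.$$
Since $p$ is sorted, $\sum_a(p_a-t)_+=\max_{0\le k\le m}(P_k-kt)$.

If $\lambda=0$, then $P_k=c\ln E_k(e^{q/c})\le\max_{|S|=k}\sum_{b\in S}q_b$. Hence $D\le0$, and $\sum p_a^2\le\sum q_a^2$.

If $\lambda=1$, then
$$\max_k(P_k-kt)\le c\ln\sum_{k=0}^m e_k\exp(-kt/c)=c\sum_b\ln\big(1+e^{(q_b-t)/c}\big).$$
Using $\ln(1+e^y)\le y_++e^{-|y|}$, we get $D(t)\le c\sum_be^{-|q_b-t|/c}$. Integrating gives $\sum p_a^2\le\sum q_a^2+4mc^2$.

*Inner products.* Let $\Delta_k=F_{m-k+1}-F_{m-k}\ge0$. Keeping one term of $e_k$ shows that $c\ln e_k\ge\sum_{a>m-k}q_a$. Summation by parts and (6) then give
$$\sum_a(p_a-q_a)F_a=\sum_{k=1}^{m-1}\Delta_k\Big(P_k-\sum_{a>m-k}q_a\Big)\ge-(1-\lambda)\,c\sum_{k=1}^{m-1}\Delta_k\ln\binom mk.$$

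For $\lambda=1$, expanding the squares finishes the proof. For $\lambda=0$, it bounds the left side of the lemma by $\frac{2c}m\sum_k\Delta_k\ln\binom mk$. We conclude using
$$\ln\binom mk\le\min\{k,m-k\}\ln m\le\frac{2k(m-k)}m\ln m\qquad\text{and}\qquad\mathbb E|F_a-F_b|=\sum_k\Delta_k\frac{2k(m-k)}{m^2}.\qquad∎$$

**Corollary 4.3.** *The function $G$ in (4) is monotone. For every monotone $F:[m]^n\to\mathbb R$,*
$$\|G-F\|_2^2\le\|f-F\|_2^2+\begin{cases}4nc^2&\text{if }\lambda=1,\\2c\ln m\cdot\mathrm{Inf}(F)&\text{if }\lambda=0.\end{cases}$$

*Proof.* Let $\tilde{\mathcal S}_ih=\mathcal S_ih+\lambda c\,\ell(x_i)$. By homogeneity of $\phi_a$, the operator $\mathcal S_i$ commutes with adding a function that does not depend on $x_i$. Hence $G=\tilde{\mathcal S}_1\cdots\tilde{\mathcal S}_nf$.

The output of $\tilde{\mathcal S}_i$ is nondecreasing in direction $i$. Each $s_a$ is nondecreasing in all its arguments, so $\tilde{\mathcal S}_i$ also preserves monotonicity in every other direction. Thus $G$ is monotone. For the inequality, average Lemma 4.2 over the lines in direction $i$ at the step where $\tilde{\mathcal S}_i$ is applied, and sum over $i$. ∎

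**Lemma 4.4 (Correctness of Corrector).** *With probability at least $1-\delta$ over the seed, $g$ is monotone and the following holds. In the general setting, (1) holds for all monotone $F:[m]^n\to[-1,1]$. In the low-influence setting, it holds for all such $F$ with $\mathrm{Inf}(F)\le K$.*

*Proof.* By Lemma 4.1 and Hoeffding's inequality, the median at a fixed $x$ is within $\tau$ of $\mathcal Sf(x)$ except with probability $\delta m^{-n}$. So with probability at least $1-\delta$, we have $|\hat G-G|\le2\tau$ everywhere. Assume this.

Raising a coordinate by one does not decrease $G$, so it decreases $\hat G$ by at most $4\tau$. It increases the linear term by exactly $4\tau$. Hence $g$ is monotone.

Next, $|g-\mathrm{clip}(G)|\le2\tau+4nm\tau\le5nm\tau$ pointwise. The functions $g$, $\mathrm{clip}(G)$ and $F$ take values in $[-1,1]$, so
$$\|g-F\|_2^2\le\|\mathrm{clip}(G)-F\|_2^2+20nm\tau\le\|G-F\|_2^2+\varepsilon^2/2.$$
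In both settings, the loss in Corollary 4.3 is at most $\varepsilon^2/2$. ∎

*Proof of Theorem 1.4.* Apply Lemma 4.4 in the general setting. The time and seed bounds follow from Lemma 4.1 with $1/c=3\sqrt n/\varepsilon$ and $1/\tau=40nm/\varepsilon^2$. ∎

## 5 Analysis of the evaluation algorithm

Call a positive function $W$ on nodes a *supersolution* for $w$ if all its residuals are at most $1$. Call it a *subsolution* if they are all at least $1$. The means are nondecreasing, so induction from the leaves shows that supersolutions are at least $V_w$ and subsolutions are at most $V_w$. A supersolution has *gap at most $\gamma$* if $V_w\ge(1-\gamma)W$ at every node.

### 5.1 One Newton step

**Lemma 5.1.** *Let $W$ be a supersolution for $w$ with gap at most $\gamma<1/2$. Let $h(v)$ be the expected score of the $W$-walk from $v$. Then $1-\gamma\le h\le1$, and $W'=Wh$ is a supersolution for $w$ with gap at most $\gamma^2/(1-\gamma)^2$.*

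*Proof.* Scores lie in $(0,1]$, so $0<h\le1$. At a leaf, $h=r$, and therefore $W'=w$. At an internal node put $\bar h(v)=\mathbb E_{b\sim\pi_v}h(vb)$, so that $h(v)=r(v)\bar h(v)$. The upper bound in (3) gives
$$\phi_v(W'(v*))\le\phi_v(W(v*))\,\bar h(v)=W'(v). \tag{7}$$
Thus $W'$ is a supersolution. Writing $\alpha=1-\gamma$, we get $W'\ge V_w\ge\alpha W$, and so $h\ge\alpha$.

To bound the gap, we construct a subsolution close to $W'$. The function $Q(t)=t(2\alpha-t)$ is positive and nonincreasing on $[\alpha,1]$. Define
$$U=W\cdot\frac{2\alpha-1}{2\alpha-h}=W'\cdot\frac{Q(1)}{Q(h)}.$$
At a leaf, $U\le W'=w$. At an internal node, the ratio $W/U$ is affine in $h$, so the lower bound in (3) gives
$$\phi_v(U(v*))\ \ge\ \phi_v(W(v*))\,\frac{2\alpha-1}{2\alpha-\bar h(v)}\ =\ W'(v)\,\frac{Q(1)}{Q(\bar h(v))}\ \ge\ U(v).$$
The middle step uses the equality in (7). The last step uses $\alpha\le h(v)\le\bar h(v)\le1$. So $U$ is a subsolution, and
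$$V_w\ge U\ge W'\,\frac{Q(1)}{Q(\alpha)}=W'\,\frac{2\alpha-1}{\alpha^2}=W'\Big(1-\frac{\gamma^2}{(1-\gamma)^2}\Big).\qquad∎$$

Algorithm 3 only estimates $h$. Its level-dependent inflation factor restores the supersolution property.

**Lemma 5.2.** *Condition on $W_{j-1}$, and suppose it is a supersolution for $w_j$ with gap at most $\gamma\le1/8$. With probability at least $1-1/(10J)$, $W_j$ is a supersolution for $w_j$ with gap at most $\gamma^2/(1-\gamma)^2+\tau/4$.*

*Proof.* Let $h$ and $W'$ be as in Lemma 5.1 for $W=W_{j-1}$. Scores lie in $(0,1]$, so Hoeffding's inequality gives
$$\Pr\big[|\hat h(v)-h(v)|>\zeta/4\big]\le2e^{-M\zeta^2/8}\le\frac1{20Jm^n}.$$
There are at most $2m^n$ nodes. With the stated probability, none of these events occurs.

Since $h\ge7/8$, each estimate then has relative error at most $2\zeta/7$. Including the rounding error,
$$W_j(v)=(1+\zeta)^{k(v)}\,W'(v),\qquad\text{where }\ |k(v)-2(n+1-|v|)|\le1.$$
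The exponent $k$ is positive at the leaves, and its value at a node is at least its value at each child. By monotonicity and homogeneity of the means, $W_j$ is a supersolution because $W'$ is one. Finally,
$$W'/W_j\ge(1+\zeta)^{-(2n+3)}\ge1-(2n+3)\zeta=1-\tau/4.$$
Together with Lemma 5.1, this bounds the gap. ∎

### 5.2 Correctness and running time of Evaluate

*Proof of Lemma 4.1.* We have $1/B\le w\le B$ and $(15/16)^{11}<1/2$. Hence $w_0\equiv B$, and $w_j=w$ for $j\ge J_0$. Also,
$$\tfrac{15}{16}\,w_{j-1}\le w_j\le w_{j-1}. \tag{8}$$
We apply Lemma 5.2 at each stage in turn. The total failure probability is at most $1/10$, and we assume that no stage fails.

*Stages $j\le J_0$.* We show by induction that $W_j$ is a supersolution for $w_j$ with gap at most $1/16$. This holds for $j=0$, since $W_0=V_{w_0}$.

Suppose it holds for $j-1$. By (8), $W_{j-1}$ is also a supersolution for $w_j$, and
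$$V_{w_j}\ge\tfrac{15}{16}V_{w_{j-1}}\ge\big(\tfrac{15}{16}\big)^2W_{j-1}\ge\tfrac78W_{j-1}.$$
By Lemma 5.2, the gap of $W_j$ is at most $1/49+1/32<1/16$.

*Stages $j>J_0$.* The leaf weights no longer change. A gap bound $\gamma\le1/16$ is replaced by $2\gamma^2+\tau/4\le\max\{4\gamma^2,\tau/2\}$. By induction, the gap at stage $J_0+i$ is at most $\max\{4^{-1-2^i},\tau/2\}$. At stage $J$ it is at most $\tau/2$, and so
$$0\le\ln W_J(\varnothing)-\ln V_w(\varnothing)\le\frac{\tau/2}{1-\tau/2}\le\frac{8\tau}{15}.$$
By monotonicity and homogeneity, rounding the leaves changes the logarithm of the root value by at most $\tau/4$. By (5) and $c\le1$, the total error is at most $8\tau/15+\tau/4+\tau/5<\tau$.

*Local implementation.* Compute $W_J(\varnothing)$ recursively. Generate $W_j(v)$ when it is first requested, and store it for the rest of this call to Evaluate. The output has the same distribution as in the global view.

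One walk needs one value of $f$ and at most $nm+1$ values of $W_{j-1}$. So each entry at stage $j$ requests at most $2Mnm$ entries at stage $j-1$, and $O((2Mnm)^J)$ entries are generated in all.

When no stage fails, the stored numbers lie in $[1/B,2B]$ and need $O(1/c+\log(1/\zeta))$ bits. Each entry then takes time polynomial in $n,m,1/c,1/\tau$, apart from its recursive requests. This gives the claimed bound. We stop and return $0$ if the bound is exceeded.

Finally, each step of a walk can be sampled from polynomially many fair bits, with total variation error at most $1/10$ over the entire run. The success probability is thus at least $4/5$. ∎

## 6 Analysis of the agnostic learning algorithm

We treat both settings together. Fix a monotone $F:\mathbb R^n\to\{\pm1\}$ with $\mathrm{Inf}_\mu(F)\le K$. In the general setting every monotone $F$ qualifies, by Lemma 2.1(a). The next lemma, proved in Appendix B, transfers $F$ to the grid.

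**Lemma 6.1.** *The point $Z=R_\omega(X)$ of a grid example is exactly uniform on $[m]^n$. The function $\bar F(z)=\mathbb E[F(X)\mid Z=z]$ is monotone, and*
$$\mathrm{Inf}(\bar F)\le\mathrm{Inf}_\mu(F),\qquad\mathbb E|F(X)-\bar F(Z)|\le n\sqrt{2/m}.$$

Put $\bar y(z)=\mathbb E[Y\mid Z=z]$, and let $F^*=T_\rho\bar F$ with $\rho=1-\varepsilon/K$. By Lemmas 6.1 and 2.1(b) and the choices of $m$ and $d$, the function $F^*:[m]^n\to[-1,1]$ is monotone and
$$\mathrm{Inf}(F^*)\le K,\qquad\|F^*-\Pi_dF^*\|_2\le\xi,\qquad\langle\bar y,F^*\rangle\ge\mathbb E[YF(X)]-2\varepsilon. \tag{9}$$

**Lemma 6.2 (One trial).** *With probability at least $1/2$, the functions produced in a trial satisfy*
$$\frac1T\sum_{t=1}^T\langle\bar y,g_t\rangle\ge\langle\bar y,F^*\rangle-2\varepsilon.$$

*Proof.* Let $u_t=g_t+\varepsilon\bar y$. Given $g_t$, the function $q_{t+1}$ is an average of $N$ independent random functions with mean $\Pi_du_t$. By (2), each has squared norm at most $4(nm)^d$. Hence
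$$\mathbb E\|q_{t+1}-\Pi_du_t\|_2^2\le\frac{4(nm)^d}N\le\frac{\xi^2}{4T}.$$
By Markov's inequality and a union bound, $\|q_{t+1}-\Pi_du_t\|_2\le\xi$ for all $t$, except with probability $1/4$. All $T$ seeds satisfy the conclusion of Lemma 4.4, except with probability $1/4$. Assume both events.

Let $\Psi_t=\|q_t-F^*\|_2^2$, so $\Psi_1\le1$. Clipping does not increase the distance to $F^*$, so Lemma 4.4 gives $\|g_t-F^*\|_2^2\le\Psi_t+\varepsilon^2$. Expanding the square,
$$\|u_t-F^*\|_2^2\le\Psi_t+2\varepsilon^2-2\varepsilon\langle\bar y,F^*-g_t\rangle.$$
By (9) and the triangle inequality,
$$\|q_{t+1}-F^*\|_2\le\|\Pi_d(u_t-F^*)\|_2+2\xi\le\|u_t-F^*\|_2+2\xi.$$
Since $\|u_t-F^*\|_2\le3$, squaring adds at most $12\xi+4\xi^2\le\varepsilon^2$. Therefore
$$2\varepsilon\langle\bar y,F^*-g_t\rangle\le\Psi_t-\Psi_{t+1}+3\varepsilon^2.$$
Summing over $t$, the average of $\langle\bar y,F^*-g_t\rangle$ is at most $\frac1{2\varepsilon T}+\frac{3\varepsilon}2\le2\varepsilon$. ∎

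### 6.1 Finishing the proofs of Theorems 1.1 and 1.3

**Monotonicity.** With probability at least $1-\delta/4$, all $LT$ functions $g_t$ are monotone. Every $R_\omega$ is order preserving, so every candidate is then monotone on all of $\mathbb R^n$.

**Error.** Fix the functions $g_1,\dots,g_T$ of a trial in which the conclusion of Lemma 6.2 holds. For each $s\in[-1,1]$,
$$|\mathbb E_\theta\,\mathrm{sign}(s-\theta)-s|\le1/T\le\varepsilon.$$
The candidate $H$ uses a fresh frame, so $(R_\omega(X),Y)$ is distributed as a grid example. With (9), this gives
$$\mathbb E_{t,\theta,\omega}\,\mathbb E[YH(X)]\ge\frac1T\sum_t\langle\bar y,g_t\rangle-\varepsilon\ge\mathbb E[YF(X)]-5\varepsilon.$$
Since $\mathrm{err}(H)=(1-\mathbb E[YH(X)])/2$, the candidate's expected error is at most $\mathrm{err}(F)+3\varepsilon$. Errors lie in $[0,1]$, so by Markov's inequality its error is at most $\mathrm{err}(F)+4\varepsilon$ with probability at least $\varepsilon$.

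Each trial therefore gives such a candidate with probability at least $\varepsilon/2$. Some trial does so, except with probability $(1-\varepsilon/2)^L\le\delta/4$. By Hoeffding's inequality, the last step estimates all $L$ errors to within $\varepsilon/2$, except with probability $\delta/4$.

Thus, with probability at least $1-\delta$, the output is monotone and has error at most $\mathrm{err}(F)+5\varepsilon$. Choose $F$ with error within $\varepsilon$ of $\mathrm{opt}$, or of $\mathrm{opt}_K$ in the low-influence setting. Running the algorithm with $\varepsilon/6$ gives the stated accuracy.

**Running time.** We have $m=\mathrm{poly}(n/\varepsilon)$ and $N=(n/\varepsilon)^{O(d)}$. The coefficients of $q_t$ are stored, so evaluating $q_t$ takes $N$ kernel evaluations and no calls to earlier correctors. By Lemma 4.1, evaluating any $g_t$ or any candidate takes time
$$(n/\varepsilon)^{O(d+1/c+\log\log(4n/\varepsilon))}\,\mathrm{polylog}(1/\delta).$$
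The learner makes $LTN+O(L\varepsilon^{-2}\log(L/\delta))$ such evaluations, so its total time has the same form. The output consists of $q_t$, a seed, $\theta$ and $\omega$, and its size obeys this bound too.

In the general setting, $d=O(\frac{\sqrt n}\varepsilon\log\frac1\varepsilon)$ and $1/c=O(\sqrt n/\varepsilon)$, which proves Theorem 1.1. In the low-influence setting, both $d$ and $1/c$ are $O(K\varepsilon^{-2}\log(n/\varepsilon))$, which proves Theorem 1.3. ∎

## Appendix A. Proofs deferred from Section 2

*Proof of Lemma 2.1.* (a) Draw two independent points from $\mu$. For $\sigma\in\{\pm1\}^n$, let $X^\sigma$ take the larger of their $i$th coordinates if $\sigma_i=1$, and the smaller otherwise. For uniform $\sigma$, the points $X^\sigma$ and $X^{-\sigma}$ are again independent samples from $\mu$. So flipping $\sigma_i$ resamples coordinate $i$.

Given the two points, $h(\sigma)=F(X^\sigma)$ is monotone in $\sigma$. Therefore
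$$\sum_i\mathbb E_\sigma|h(\sigma)-h(\sigma^{\oplus i})|=2\,\mathbb E_\sigma\Big[h(\sigma)\sum_i\sigma_i\Big]\le2\sqrt n$$
by Cauchy–Schwarz. Average over the two points.

(b) Let $S$ contain each coordinate independently with probability $1-\rho$, and let $z$ be uniform. Let $F_{S,z}$ be $F$ with the coordinates in $S$ fixed to their values in $z$. Then $F^*=\mathbb E\,F_{S,z}$ is monotone with values in $[-1,1]$. By convexity,
$$\mathrm{Inf}(F^*)\le\mathbb E\,\mathrm{Inf}(F_{S,z})=\rho\,\mathrm{Inf}(F).$$

Next, apply the noise to a uniform point one coordinate at a time. Every intermediate point is uniform, so step $i$ changes $F$ by $(1-\rho)\,\mathbb E|F(X)-F(X^{(i)})|$ in expected absolute value. Summing gives the $L_1$ bound.

Finally, $\|F^*-\Pi_dF^*\|_2^2=\sum_{|S|>d}\rho^{2|S|}\|F^{=S}\|_2^2\le\rho^{2d}$. ∎

## Appendix B. Proofs deferred from Section 6

*Proof of Lemma 6.1.* Since $\mu$ is a product measure, the pairs $(X_i,Z_i)$ are independent across $i$. Within coordinate $i$, the $m$ pairs (value, tie-breaker) are distinct and exchangeable. So the rank $Z_i$ is uniform and independent of the sorted list. It follows that $Z$ is uniform on $[m]^n$. It also follows that, given $Z_i=a$, the variable $X_i$ is distributed as the $a$th smallest of $m$ independent samples from $\mu_i$.

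*Monotonicity.* Use the same $m$ samples for every $a$. This couples the conditional laws of $X$ so that $X$ is nondecreasing in $z$. Hence $\bar F$ is monotone.

*Influence.* Resample the pair $(X_i,Z_i)$ jointly to obtain $X^{(i)}$ and $Z^{(i)}$. Then
$$\bar F(Z)-\bar F(Z^{(i)})=\mathbb E\big[F(X)-F(X^{(i)})\,\big|\,Z,Z^{(i)}\big].$$
Jensen's inequality gives $\mathrm{Inf}(\bar F)\le\mathrm{Inf}_\mu(F)$.

*Approximation.* Let $X'$ be a conditionally independent copy of $X$ given $Z$. By Jensen's inequality, $\mathbb E|F(X)-\bar F(Z)|\le\mathbb E|F(X)-F(X')|$.

Change $X$ into $X'$ one coordinate at a time. At step $i$, the other coordinates are independent of $(X_i,X_i')$, and we condition on them. The values of coordinate $i$ at which $F=-1$ then form a downward closed set $A\subseteq\mathbb R$.

Let $C,C'$ be independent $\mathrm{Bin}(m,\mu_i(A))$ variables. The $a$th smallest of $m$ samples lies in $A$ with probability $\Pr[C\ge a]$. So step $i$ changes $F$ with probability
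$$\frac2m\sum_{a=1}^m\Pr[C\ge a]\Pr[C'<a]=\frac{\mathbb E|C-C'|}m\le\frac{\sqrt{2\,\mathrm{Var}(C)}}m\le\frac1{\sqrt{2m}}.$$
A change has size $2$ and there are $n$ steps. Hence $\mathbb E|F(X)-F(X')|\le n\sqrt{2/m}$. ∎
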